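\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bm}[1]{\boldsymbol{#1}}

\title{Stochastic representation of Sarmanov copulas with several kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blier-Wong showed that a bivariate Sarmanov copula, which has one kernel in each margin, is a mixture of independent variables selected by two Bernoulli indices. We allow any dimension and any finite number of kernels with bounded derivatives, and we characterize the copulas that have such a representation with finitely many latent states. For analytic kernels, the criterion is that the minimal terms of all one-sided Taylor expansions of the density have positive coefficients. We then count the latent states for bivariate polynomial copulas. When the dependence parameters of a fixed copula are divided by $1+\eps$, the least number of states is bounded, or $(\log\log(1/\eps))^{1/2+o(1)}$, or of exact order $\log\log(1/\eps)$, or of exact order $\log(1/\eps)$. All four cases occur, and the expansions of the density at its zeros decide among them. Finally, every bivariate polynomial copula has an exact representation whose latent index has an exponentially decaying tail. In the fourth case, no faster type of decay is possible.
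\end{abstract}

\noindent\textbf{Keywords}: Sarmanov copulas, Polynomial copulas, Stochastic representation, Latent classes, Nonnegative rank, Newton polygon

\section{Introduction}

A dependence model is easier to use when its coordinates become independent once a discrete latent variable is known. Simulation then reduces to univariate sampling, and validity of the model reduces to nonnegativity of a probability mass function. Bernstein copulas and, more generally, partition-of-unity copulas \cite{pfeifer} are designed this way. Other families are defined by a formula, and their latent structure, if there is one, has to be found.

The family of \cite{sarmanov} is of the second kind. Its members are
\begin{equation}\label{eq:sarmanov}
C(u_1,u_2)=u_1u_2+a\,g_1(u_1)g_2(u_2),
\end{equation}
where the kernels $g_m$ vanish at $0$ and $1$. In \cite[Theorem 1]{bw}, the author proves that if the kernels are absolutely continuous with bounded derivatives, then every copula \eqref{eq:sarmanov} is generated by a Bernoulli pair that selects one of two distributions in each margin. The representation has since been applied to collective risk models \cite{bw2}.

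A single product term limits the shape and strength of dependence, and further terms have long been added, as in the iterated Farlie--Gumbel--Morgenstern copulas studied in \cite{hk}. Extending the representation to several terms is proposed in the conclusion of \cite{bw}. The analogy with matrices shows that an obstruction must appear. A nonnegative matrix of rank two has nonnegative rank two \cite{cr}, whereas at rank three the nonnegative rank is unbounded \cite{bl}. See \cite{gg} for the description of nonnegative rank by nested polytopes, and \cite{dk} for its extension to positive operators.

The main result of this paper identifies the obstruction. In any dimension, and under the regularity assumed in \cite{bw}, Theorem~\ref{thm:main} shows that a finite latent representation exists if and only if certain local coefficients of the density are positive. For bivariate polynomial copulas we also measure what happens when the condition fails. Theorem~\ref{thm:rates} finds four growth rates for the number of states needed to represent a slightly weakened copula. Three are determined up to constants, and the remaining one up to the square root of a triple logarithm. Theorem~\ref{thm:tail} represents the copula itself with a countable index that has an exponential tail.

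Several earlier results are close to ours. The algebraic part of our criterion is the description of tensor products of lexicographic cones in \cite{wortel}. In \cite{cpr}, the authors characterize the forms with zeros that have a P\'olya certificate. The components of such a certificate are prescribed polynomials, while ours are arbitrary distributions. Polyhedral approximations of logarithmic size are known for the disc \cite{bn}, and for cyclic polytopes with $n$ equally spaced nodes in dimension $k$ there are formulations of size $O((\log n)^{\lfloor k/2\rfloor})$ \cite{bfmp}. The latter handle all nonnegative polynomials of degree $k$ at once. We handle the sections of one bivariate polynomial and obtain a single logarithm in every degree. Our proofs borrow the idea of sharing components among rescaled blocks from \cite{shitov,ksz}, face counting from \cite{goemans}, and a pigeonhole argument from \cite{strassen}.

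Section~\ref{sec:rep} states the characterization and illustrates it. Section~\ref{sec:poly} treats polynomial copulas, and Section~\ref{sec:conc} lists what remains open. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Generalized Sarmanov copulas and a stochastic representation}\label{sec:rep}

\subsection{Generalized Sarmanov copulas}

Let $d\ge2$. For $m=1,\dots,d$, let $g_{m,1},\dots,g_{m,k_m}$ be linearly independent, absolutely continuous functions on $[0,1]$ that vanish at $0$ and $1$ and have derivatives $\phi_{m,j}\in L^\infty$. Put $g_{m,0}(u)=u$ and $\bm\phi_m=(\phi_{m,1},\dots,\phi_{m,k_m})$, and let $V_m\subset L^\infty$ be the span of $1,\phi_{m,1},\dots,\phi_{m,k_m}$. We consider
\begin{equation}\label{eq:general}
C(\bm u)=\sum_{\bm 0\le\bm\alpha\le(k_1,\dots,k_d)}a_{\bm\alpha}\prod_{m=1}^d g_{m,\alpha_m}(u_m),
\end{equation}
where $a_{\bm0}=1$, and $a_{\bm\alpha}=0$ if $\bm\alpha$ has exactly one nonzero entry. Vectors are compared coordinatewise. The density of $C$ is $c(\bm u)=A(\bm\phi_1(u_1),\dots,\bm\phi_d(u_d))$, where
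$$A(\bm x_1,\dots,\bm x_d)=\sum_{\bm\alpha}a_{\bm\alpha}\prod_{m=1}^d x_{m,\alpha_m},\qquad \bm x_m\in\R^{k_m},\quad x_{m,0}:=1,$$
and $C$ is a copula exactly when $c\ge0$ a.e.

\begin{definition}
A latent representation of $C$ consists of a random vector $\bm I$ of positive integers and independent random variables $U_{m,[i]}\sim F_{m,[i]}$, independent of $\bm I$, such that $(U_{1,[I_1]},\dots,U_{d,[I_d]})$ has cdf $C$. It is finite if $\bm I$ takes finitely many values.
\end{definition}

The cdfs $F_{m,[i]}$ need not be related to the kernels. Those selected with positive probability have densities, because the margins are uniform. Hence a finite representation exists if and only if $c$ is a.e.\ a finite sum of \emph{nonnegative products}, that is, of functions $\prod_m f_m(u_m)$ with all $f_m\ge0$.

In a family of coefficients $(b_{\bm\alpha})$, we call $b_{\bm\alpha}$ \emph{leading} if $b_{\bm\alpha}\ne0$ and $b_{\bm\beta}=0$ for every other $\bm\beta\le\bm\alpha$. For analytic kernels, a \emph{corner expansion} of $c$ is the Taylor series at $\bm x=\bm0$ of $c(u_1\pm x_1,\dots,u_d\pm x_d)$, where $\bm u\in[0,1]^d$ and the signs are such that the argument stays in $[0,1]^d$ for small $\bm x\ge\bm0$. For general kernels, the following notion replaces the powers of $x_m$.

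\begin{definition}
A scale of $V_m$ is a basis $e_0,\dots,e_{k_m}$, together with an index $0\le s\le k_m$, such that for every $\eta>0$ the set
$$E(\eta)=\{e_0>0\}\cap\{0<e_j\le\eta e_{j-1}\text{ for }1\le j\le s\}\cap\{e_j=0\text{ for }j>s\}$$
has positive Lebesgue measure.
\end{definition}

Given a scale in each margin, with indices $\bm s=(s_1,\dots,s_d)$, we expand
\begin{equation}\label{eq:expand}
c=\sum_{\bm\alpha}b_{\bm\alpha}e_{\bm\alpha},\qquad e_{\bm\alpha}(\bm u)=\prod_{m=1}^d e_{m,\alpha_m}(u_m).
\end{equation}

\subsection{Main result: existence of a finite representation}

\begin{theorem}\label{thm:main}
For $C$ as in \eqref{eq:general}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $C$ is a copula with a finite latent representation.
\item There are polytopes $P_m\subset\R^{k_m}$, with vertices $\bm p_{m,i}$, such that $\bm\phi_m\in P_m$ a.e.\ and $A(\bm p_{1,i_1},\dots,\bm p_{d,i_d})\ge0$ for all $\bm i$.
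\item For every choice of scales, the leading coefficients $b_{\bm\alpha}$ in \eqref{eq:expand} with $\bm\alpha\le\bm s$ are positive.
\end{enumerate}
If the kernels are real analytic on a neighbourhood of $[0,1]$, these are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item The leading coefficients of every corner expansion of $c$ are positive.
\end{enumerate}
Under (ii), write $\bm\phi_m(u)=\sum_i\psi_{m,i}(u)\bm p_{m,i}$ as a measurable convex combination, put $\pi_{m,i}=\int_0^1\psi_{m,i}$, and discard the indices with $\pi_{m,i}=0$. A representation is then
\begin{equation}\label{eq:rep}
F_{m,[i]}(u)=\frac1{\pi_{m,i}}\int_0^u\psi_{m,i}(t)\,\mathrm dt,\qquad
\p(\bm I=\bm i)=A(\bm p_{1,i_1},\dots,\bm p_{d,i_d})\prod_{m=1}^d\pi_{m,i_m}.
\end{equation}
\end{theorem}

The equivalence of (i) and (ii) adapts the usual nested polytope argument. The new information is in (iii) and (iv), which are local and involve no search over polytopes.

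\begin{example}[One kernel in each margin]
Let $k_m=1$, and let $1/\lambda_m$ and $1/\Lambda_m$ be the essential infimum and supremum of $\phi_{m,1}$. Both lie in its essential range, so (ii) holds with $P_m=[1/\lambda_m,1/\Lambda_m]$ whenever $c\ge0$ a.e. Formula \eqref{eq:rep} gives the cdfs $u-\Lambda_mg_{m,1}(u)$ and $u-\lambda_mg_{m,1}(u)$, the second with probability $\Lambda_m/(\Lambda_m-\lambda_m)$. For $d=2$ this is \cite[Theorem 1]{bw}.
\end{example}

\begin{example}[Positive densities]
Suppose that $c$ is bounded away from zero. On $\prod_mE_m(\eta)$ we have $c=e_{\bm0}(b_{\bm0}+O(\eta))$ with $e_{\bm0}$ positive and bounded. Thus $b_{\bm0}>0$, no other coefficient is leading, and a finite representation exists.
\end{example}

\begin{example}[Two kernels in each margin]
The density $1-\cos 2\pi(u_1-u_2)$ has the corner expansion $2\pi^2(x_1^2-2x_1x_2+x_2^2)+\cdots$ at the origin. The coefficient of $x_1x_2$ is leading and negative, so no finite representation exists.
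\end{example}

\section{Latent states of bivariate polynomial copulas}\label{sec:poly}

Let $C$ be a bivariate copula with a polynomial density $c$. It has the form \eqref{eq:general} with polynomial kernels. Dividing its dependence parameters by $1+\eps$ gives
$$C_\eps(u,v)=\frac{C(u,v)+\eps uv}{1+\eps}.$$
Let $N(\eps)$ be the least $n$ for which $C_\eps$ has a latent representation with $I_1,I_2\le n$. This is also the least number of nonnegative products that sum to $c+\eps$ a.e.: condition on $I_1$ in one direction, and take $I_1=I_2$ in the other.

\subsection{Four growth rates}

Let $p(x,y)=\sum p_{ab}x^ay^b$ be a corner expansion of $c$. For positive integers $w_1,w_2$, the \emph{face polynomial} $p_w$ is the sum of the nonzero terms of $p$ with the least weight $w_1a+w_2b$. Face polynomials correspond to the vertices and bounded edges of the Newton polygon of $p$. They are nonnegative on $(0,\infty)^2$, being limits of rescalings of $p$, and their nonzero coefficients are leading.

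\begin{definition}
Considering all corner expansions of $c$, we say that $C$ has
\begin{itemize}
\item type I if all leading coefficients are positive;
\item type II if some leading coefficient is negative, but no face polynomial has a negative coefficient;
\item type III if some face polynomial has a negative coefficient, but none has a zero in $(0,\infty)^2$;
\item type IV if some face polynomial has a zero in $(0,\infty)^2$.
\end{itemize}
\end{definition}

Exactly one type applies, and only expansions at zeros of $c$ matter. Below, $L=\log(1/\eps)$, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $C$.

\begin{theorem}\label{thm:rates}
Let $C$ be a bivariate polynomial copula. As $\eps\downarrow0$,
$$\begin{array}{ll}
N(\eps)\asymp1&\text{in type I},\\[2pt]
\sqrt{\log L/\log\log L}\lesssim N(\eps)\lesssim\sqrt{\log L}\qquad&\text{in type II},\\[2pt]
N(\eps)\asymp\log L&\text{in type III},\\[2pt]
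N(\eps)\asymp L&\text{in type IV}.
\end{array}$$
\end{theorem}

\begin{example}[All four types occur]
Let $h(u,v)$ be one of
$$u^2+v^2,\qquad u^3+v^3-u^2v^2,\qquad u^2-uv+v^2,\qquad (u-v)^2,$$
divided by $30$. Put $h_1(u)=\int_0^1h(u,v)\,\mathrm dv$ and $\bar h=\int_0^1h_1$. Let $f$ be the probability density on $[0,1]$ proportional to $(1-(1-u)^8)^4$. This polynomial is at least $1-4(1-u)^8$, so its integral is at least $5/9$ and $f\le9/5$. Hence $\omega=1-h_1-(1-\bar h)f/2$ is positive, with integral $(1-\bar h)/2$. It follows that
$$c(u,v)=h(u,v)+\omega(u)f(v)+f(u)\omega(v)$$
is a copula density whose only zero is the origin. Every term of $c-h$ is divisible by $u^4$ or $v^4$, so $c$ and $h$ have the same leading terms there. The four choices give types I, II, III and IV, in that order.
\end{example}

\subsection{Approximation and countable representations}

The rates are not specific to the path $C_\eps$.

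\begin{corollary}\label{cor:tv}
Let $C$ be a bivariate polynomial copula, and let $N^*(\eps)$ be the least $n$ such that some mixture of $n$ product distributions is within total variation distance $\eps$ of $C$. Then $N^*(\eps)$ satisfies the bounds of Theorem~\ref{thm:rates}.
\end{corollary}

Outside type I, the copula itself needs infinitely many states. It can nevertheless be represented exactly, with an index that has finite moments of all orders.

\begin{theorem}\label{thm:tail}
Every bivariate polynomial copula has a latent representation with $I_1=I_2$ and $\p(I_1>n)=O(e^{-\kappa n})$ for some $\kappa>0$. In type IV there is a constant $\kappa'$ such that every latent representation satisfies $\p(I_1>n)\ge e^{-\kappa'n}$ for all large $n$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

With one kernel in each margin, admissibility is enough for a finite latent representation. With several kernels, the exact requirement is positivity of the leading coefficients. For bivariate polynomial copulas, the way in which this requirement fails determines how many states are needed. Two questions remain. The bounds in type II differ by a factor $\sqrt{\log\log L}$, and we have not determined growth rates for $d\ge3$ or for general analytic kernels.

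\appendix

\section{Omitted proofs}\label{sec:proofs}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(ii)$\Rightarrow$(i). Barycentric coordinates in a triangulation of $P_m$ provide measurable $\psi_{m,i}$. Since $A$ is affine in each argument,
$$c(\bm u)=\sum_{\bm i}A(\bm p_{1,i_1},\dots,\bm p_{d,i_d})\prod_m\psi_{m,i_m}(u_m)\quad\text{a.e.}$$
Normalizing the factors gives \eqref{eq:rep}.

(i)$\Rightarrow$(ii). Write $c=\sum_i\prod_mf_{m,i}$ a.e., with finitely many nonnegative $f_{m,i}\in L^1$. Let $W_m\subset L^1$ be spanned by $V_m$ and the $f_{m,i}$. The identity then holds in $W_1\otimes\dots\otimes W_d$. The linear functionals $\ell$ on $W_m$ with $\ell(1)=1$ and all $\ell(f_{m,i})\ge0$ form a polyhedron. Its image under $\ell\mapsto\ell(\bm\phi_m)$ is a polyhedron $Q_m\subset\R^{k_m}$. After fixing representatives of a basis of $W_m$, evaluation at almost every $u$ is such a functional, so $\bm\phi_m\in Q_m$ a.e. Moreover,
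$$A(\ell_1(\bm\phi_1),\dots,\ell_d(\bm\phi_d))=(\ell_1\otimes\dots\otimes\ell_d)(c)=\sum_i\prod_m\ell_m(f_{m,i})\ge0.$$
Let $P_m$ be the intersection of $Q_m$ with a large cube.

(ii)$\Rightarrow$(iii). Identify $V_m$ with the affine functions on $\R^{k_m}$. The evaluations at the vertices of $P_m$ generate a cone $\mathcal K_m\subset V_m^*$, and $(\ell_1\otimes\dots\otimes\ell_d)(c)\ge0$ for $\ell_m\in\mathcal K_m$. This cone is defined by finitely many inequalities $\ell(h)\ge0$. Each such $h$ is nonnegative on $P_m$, hence a.e.\ on $[0,1]$. Expand $h=\sum_jh_je_{m,j}$ in the given scale. Evaluating on $E_m(\eta)$ for small $\eta$ shows that the first nonzero number among $h_0,\dots,h_{s_m}$, if any, is positive.

Let $b_{\bm\alpha}$ be leading, with $\bm\alpha\le\bm s$. Define $\ell_m(e_{m,j})=t^j$ for $j\le\alpha_m$, and $\ell_m(e_{m,j})=0$ otherwise. By the last observation, $\ell_m\in\mathcal K_m$ for small $t>0$. Therefore
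$$0\le(\ell_1\otimes\dots\otimes\ell_d)(c)=b_{\bm\alpha}t^{\alpha_1+\dots+\alpha_d}.$$

(iii)$\Rightarrow$(i). We begin with a local claim: if the condition in (iii) holds for given scales, then $c$ is a finite sum of nonnegative products on $\prod_mE_m(\eta)$ for small $\eta$. Only indices $\bm\beta\le\bm s$ contribute on this set; let $n$ be their number. For each with $b_{\bm\beta}<0$, choose a leading $b_{\bm\alpha}$ with $\bm\alpha\le\bm\beta$. The ratio $e_{\bm\beta}/e_{\bm\alpha}$ is a product of univariate functions with values in $[0,1]$, one of which is at most $\eta$. For small $\eta$ there are thus functions $\rho_m(u_m)\in[0,1]$ with
$$\frac{b_{\bm\alpha}}ne_{\bm\alpha}+b_{\bm\beta}e_{\bm\beta}
=\frac{b_{\bm\alpha}}ne_{\bm\alpha}\Big(1-\prod_m\rho_m\Big)
=\frac{b_{\bm\alpha}}ne_{\bm\alpha}\sum_m(1-\rho_m)\prod_{l<m}\rho_l.$$
The unused terms have nonnegative coefficients, which proves the claim.

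Let $\mathcal U$ be an ultrafilter of the Boolean algebra of Borel subsets of $[0,1]$ modulo null sets. Put $Z=\{f\in V_m:\{f=0\}\in\mathcal U\}$, and write $f\succ0$ if $\{f>0\}\in\mathcal U$. This makes $V_m/Z$ a totally ordered real vector space of finite dimension. Such a space is lexicographically ordered in a suitable basis (see \cite[Proposition 4.4]{wortel}). It thus has a basis $e_0,\dots,e_s\succ0$ with $\eta e_{j-1}\succ e_j$ for all $\eta>0$. Adding a basis of $Z$ gives a scale with $E(\eta)\in\mathcal U$ for all $\eta$.

By the claim, each tuple $(\mathcal U_1,\dots,\mathcal U_d)$ has sets $E_m\in\mathcal U_m$ such that $c$ decomposes on $\prod_mE_m$. The space of ultrafilters is compact and the sets $\{\mathcal U:E\in\mathcal U\}$ are open, so finitely many of these products serve all tuples. Their sides generate a finite partition of $[0,1]$ in each margin. Every atom of positive measure belongs to an ultrafilter, so every product of such atoms lies in one of the chosen products. Restricting the decompositions to the products of atoms and summing gives (i).

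Now let the kernels be analytic. At a given point and in a given direction, $V_m$ has a basis $e_{m,j}=x^{n_{m,j}}(1+O(x))$ with $n_{m,0}<\dots<n_{m,k_m}$. It is a scale with $s_m=k_m$, and $E_m(\eta)$ contains all small $x>0$. The Taylor series of $e_{\bm\alpha}$ consists of $\prod_mx_m^{n_{m,\alpha_m}}$ and proper multiples of it, and the exponent vectors of these monomials are ordered as the indices $\bm\alpha$ are. Hence \eqref{eq:expand} and the corner expansion have the same leading coefficients, and (iii) implies (iv). Under (iv), the claim decomposes $c$ a.e.\ on a neighbourhood of each point of $[0,1]^d$. Compactness of the cube and the same partition argument give (i).
\end{proof}

\subsection{Tools for polynomial copulas}

From now on $c$ is a bivariate polynomial copula density of degree at most $k\ge1$ in each variable, and $\sigma=1/(k+1)$. An \emph{array} is a real function $K(x,y)$ on a product set, with rows $x$ and columns $y$. Its rank is the least number of products $f(x)g(y)$ that sum to $K$, and $r(K)$ is the least number of nonnegative products that do so. The quantity $r$ is subadditive, so we may split rows or columns into classes. It does not increase under substitutions in $x$ or in $y$, or under multiplication by a nonnegative product. All factors constructed below can be taken Borel measurable.

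\begin{lemma}\label{lem:absorb}
Let $w$ be a nonnegative product. If $T$ has rank at most $n$ and $|T|\le w/n$, then $r(w+T)\le2n+1$.
\end{lemma}

\begin{proof}
Discard the rows and columns where $w$ vanishes and divide by $w$, so that $w=1$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the span of the columns of $T$ with the supremum norm, it gives $T=\sum_{i\le n}e_i(x)h_i(y)$ with $|e_i|\le1$ and $|h_i|\le1/n$. Then
\[1+T=\sum_i\big((1+e_i)h_i^++(1-e_i)h_i^-\big)+\Big(1-\sum_i|h_i|\Big).\qedhere\]
\end{proof}

In particular, an array of bounded rank that equals $w(1+o(1))$ uniformly has $r=O(1)$. Call a polynomial $q$ of degree at most $k$ \emph{flat} on an interval if $|q-\lambda|\le\sigma\lambda$ there for some constant $\lambda\ge0$. An array whose columns are all flat on its interval of rows has $r\le2k+3$.

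\paragraph{Localization.}
Suppose that each corner expansion $p$ is assigned some small $\delta>0$. By compactness, the unit square splits, up to a null set, into finitely many rectangles, each inside one of the corresponding squares $(0,\delta)^2$. On the strip $x<\eps^2$ we have
$$p(x,y)+\eps=p(0,y)+\eps(1+O(\eps)),$$
so $r(p+\eps)=O(1)$ there by Lemma~\ref{lem:absorb}. The strip $y<\eps^2$ is similar. To bound $N(\eps)$ from above, it therefore suffices to bound $r(p+\eps)$ on $[\eps^2,\delta)^2$, with $\delta$ as small as we wish but independent of $\eps$.

\paragraph{Periodization.}
Fix an integer $B\ge4$ and lengths $\ell_j=\ell_0B^{-j}$. A $j$-cell is an interval $[n\ell_j,(n+1)\ell_j)$ with $n\in\mathbb Z$. Given a centre $z\in\R$, let $W_j$ be the union of the $j$-cell containing $z$ and its two neighbours. Then $|s-z|\le2\ell_j$ on $W_j$, $|s-z|\ge\ell_j$ off $W_j$, and $W_{j+1}\subset W_j$.

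Given a function $f$ and constants $\eta_j$, let $F_j$, for $j\ge1$, be the function of period $3\ell_{j-1}$ that equals $f$ on $W_j$ and $\eta_j$ on $W_{j-1}\setminus W_j$. For $J\ge1$,
\begin{equation}\label{eq:telescope}
f=(f-F_1)+\sum_{1\le j<J}(F_j-F_{j+1})+F_J.
\end{equation}
The difference $F_j-F_{j+1}$ has period $3\ell_{j-1}$, whatever the centre. One period consists of $3B^2$ cells of level $j+1$, and on each of them the difference is a translate of one of
\begin{equation}\label{eq:pieces}
0,\qquad \eta_j-\eta_{j+1},\qquad \eta_j-f\ \text{ on a cell of }W_{j+1},\qquad f-\eta_{j+1}\ \text{ on a cell of }W_j\setminus W_{j+1}.
\end{equation}
On each $1$-cell of $W_0$, the term $f-F_1$ has the first or the last form, with $j=0$.

\subsection{Upper bounds in types II and III}

\begin{lemma}\label{lem:trinomial}
Let $0<a,b<1<a+b$ and $\Lambda>0$. For small fixed $\delta$, the array $X+Y-\Lambda X^aY^b$ on $[e^{-R},\delta]^2$ has $r=O(\sqrt{\log R})$ as $R\to\infty$.
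\end{lemma}

\begin{proof}
Here $o(1)$ refers to $\delta\to0$ and is uniform in $R$. Choose $\theta>1$ with $a/\theta+b>1$ and put $t_j=\delta^{\theta^j}$. For $t_j<X\le t_{j-1}$, the array equals
$$(X-t_j)+\Lambda(t_{j-1}^a-X^a)Y^b+K(t_j,Y),\qquad K(t,Y)=t+Y-\Lambda t^{a/\theta}Y^b.$$
The first two terms are nonnegative products. It remains to treat $K=(t+Y)(1+o(1))$ on the rows $t_1,\dots,t_{h^2}$, where $h=O(\sqrt{\log R})$.

Write $t_{g,i}=t_{gh+i}$ for $0\le g<h$ and $1\le i\le h$. Put $s_g=(t_{gh}t_{gh+1})^{1/2}$ for $0<g<h$, and $s_0=\infty$, $s_h=0$. Let $\eta=\delta^{(\theta-1)/4}$, so that $t_{j+1}\le\eta^4t_j$. On the columns $Y\in[\eta s_g,s_g/\eta]$, where $0<g<h$, the rows split into two classes, with $K=t(1+o(1))$ and $K=Y(1+o(1))$. These columns need $O(h)$ products in total.

For the other columns, define $w_{0,i}=1$, $w_{g,i}=w_{g-1,i}t_{g-1,i}/s_g$ and $M_{g,i}=w_{g,i}(t_{g,i}+Y)$. The ratio
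$$\frac{M_{g,i}}{M_{g-1,i}}=\frac{t_{g-1,i}}{s_g}\cdot\frac{t_{g,i}+Y}{t_{g-1,i}+Y}$$
is at most $2\eta$ if $Y<\eta s_g$, and at least $1/(2\eta)$ if $Y>s_g/\eta$. Define $\gamma=\gamma(Y)$ by $s_{\gamma+1}<Y<s_\gamma$. Then $M_{\gamma,i}\le2\eta M_{g,i}$ for all $g\ne\gamma$. Write
$$w_{g,i}K(t_{g,i},Y)=w_{\gamma,i}K(t_{\gamma,i},Y)+T.$$
The first term on the right is nonnegative and depends on the row only through $i$, so it has $r\le h$. On the columns with a given $\gamma$, the array $T$ has bounded rank. It is zero for $g=\gamma$, equals $w_{g,i}t_{g,i}(1+o(1))$ for $g<\gamma$, and equals $w_{g,i}Y(1+o(1))$ for $g>\gamma$. Lemma~\ref{lem:absorb} gives $r(T)=O(h)$.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $f(s)=\sum_{l=0}^nf_le^{\lambda_ls}$ be positive on $\R$, with $-\frac12=\lambda_0<\dots<\lambda_n=\frac12$ and $f_0,f_n>0$. The array $f(s-t)$ on $[-R,R]^2$ has $r=O(\log R)$ as $R\to\infty$.
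\end{lemma}

\begin{proof}
Apply \eqref{eq:telescope} to each column $f(\cdot-t)$, with centre $t$, $B=4$ and $\eta_j=e^{3\ell_j/8}$. Take $\ell_J=\ell$, a large constant, and $J=O(\log R)$ with $\ell_0>2R$, so that $W_0$ contains all rows. On $W_{j+1}$ the column is $O(e^{\ell_j/4})$. Off $W_{j+1}$ it is $f_0e^{(t-s)/2}$ or $f_ne^{(s-t)/2}$, up to a factor $1+o(1)$ as $\ell\to\infty$, and $|s-t|\ge\ell_{j+1}$. Hence each piece in \eqref{eq:pieces} is a nonnegative multiple of $1$, $e^{s/2}$ or $e^{-s/2}$, times $1+o(1)$. All pieces lie in the span of $1$ and the $e^{\lambda_ls}$.

Reduce the rows modulo the period and split them into cells. On each cell, split the columns according to the three cases. By Lemma~\ref{lem:absorb}, each difference in \eqref{eq:telescope} has $r=O(1)$. Finally, $F_J$ has the fixed period $12\ell$, and on each cell it is a constant or a translate of a piece of $f|_{[-2\ell,2\ell]}$. As $f$ is positive and continuous, Lemma~\ref{lem:absorb} applies on boundedly many short subintervals, so $r(F_J)=O(1)$.
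\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}: upper bounds in types I, II and III]
In type I, Theorem~\ref{thm:main} gives $N(\eps)\le N(0)+1<\infty$.

Let $p$ be a corner expansion in type II or III. The vertices of its Newton polygon carry positive coefficients. Write the monomials of two consecutive vertices as $MX$ and $MY$, where $M$ is a monomial, $X=x^{n_1}$ and $Y=y^{n_2}$. A monomial of $p$ that is not a multiple of a vertex monomial lies strictly between two consecutive vertices in both coordinates, on or above the edge joining them. So each negative term of $p$ is a negative constant times one of the following:
\begin{enumerate}[label=(\alph*)]
\item a proper multiple of a vertex monomial;
\item $MX^aY^b$ with $0<a,b<1<a+b$;
\item $MX^aY^{1-a}$ with $0<a<1$, a term on an edge.
\end{enumerate}
We group such a term with $\kappa$ times the one or two vertex monomials involved, where $\kappa>0$ is a small constant, and then take $\delta$ small. On $[\eps^2,\delta)^2$, a group of kind (a) has $r=O(1)$ by Lemma~\ref{lem:absorb}, and a group of kind (b) has $r=O(\sqrt{\log L})$ by Lemma~\ref{lem:trinomial}. In type II, kind (c) does not occur and the remaining coefficients are nonnegative. This proves the bound in that type.

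In type III, put $s=\log\log(1/x)$ and $t=\log\log(1/y)$. For an edge, let $\tau=\log(n_2/n_1)$, so that $\log X/\log Y=e^{s-t-\tau}$. Different edges have different $\tau$. Choose $P,h>0$, with $P/h$ an integer, so that these values are more than $4h$ apart modulo $P$. Split rows and columns according to $\lfloor s/h\rfloor$ and $\lfloor t/h\rfloor$ modulo $P/h$. On each of the resulting product sets, $|s-t-\tau|\ge h$ holds throughout for all edges, with at most one exception.

Consider a group of kind (c) on an edge that is not exceptional. The rows lie in $O(\log L)$ intervals on which $\lfloor s/h\rfloor$ is constant. On each interval, the columns split into two classes according to the sign of $s-t-\tau$. We have $X\le Y^{e^h}$ on one class and $Y\le X^{e^h}$ on the other. The group therefore equals $\kappa MY(1+o(1))$ or $\kappa MX(1+o(1))$ as $\delta\to0$, and it has $r=O(\log L)$.

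We leave the terms of the exceptional edge together. Their sum is $M\sqrt{XY}f(\log X-\log Y)$, with $f$ as in Lemma~\ref{lem:edge}, because the face polynomial has no zero in $(0,\infty)^2$. Since $f(s)/\cosh(s/2)$ is bounded away from zero, the hypotheses of that lemma survive when the other groups remove $O(\kappa)$ from the two end coefficients. The lemma gives $r=O(\log L)$, and all remaining coefficients are nonnegative.
\end{proof}

\subsection{The logarithmic bound and the exponential tail}

The next lemma concerns arrays with rows $(i,\xi)\in\mathbb N_0\times[0,1)$ and columns $v$, each carrying a label $i(v)\in\mathbb N_0$. Let $\chi$ be the indicator of $i\ne i(v)$. Call an array $K$ \emph{tame} if, for some constant $D\ge0$,
$$K+D\chi=\sum_{j\ge0}K_j,\qquad r(K_j)=O(1),\qquad K_j=O(2^{-j})\text{ on the columns with }i(v)\ne j.$$
We use three properties.
\begin{enumerate}[label=(T\arabic*)]
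\item Finite sums of tame arrays are tame.
\item A bounded array that vanishes where $\chi=0$, and whose rank on the columns of each label is uniformly bounded, is tame. Indeed, let $K_j$ be the restriction of $K+D\chi$ to label $j$ and apply Lemma~\ref{lem:absorb}.
\item Tameness is preserved by a substitution $\xi\mapsto\psi(i,\xi)$, and by multiplication by the indicator $w$ of a product set. For the latter, note that $(1-w)\chi$ is tame by (T2).
\end{enumerate}

Call a family $(q_v)$ of nonzero real polynomials of degree at most $k$ \emph{regular} if its members are nonnegative on $[-1,2]$, uniformly bounded on $[0,1]$, and satisfy the following condition. For each label $i$, the set
$$\{\log|\zeta-\zeta'|:\ \zeta\ne\zeta'\text{ are complex roots of the same }q_v,\ i(v)=i\}$$
is covered by a number of unit intervals that is bounded independently of $i$. The \emph{rescaling} of $q$ on $[a,a+\ell)$ is $q(a+\ell\xi)$. Rescaling preserves regularity if $[a-\ell,a+2\ell]\subset[-1,2]$ and $\ell$ depends only on the label.

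\begin{lemma}\label{lem:tame}
For a regular family, the array $q_v(\xi)$ is tame.
\end{lemma}

\begin{proof}
Put $\Gamma=15^k$. Fix integers $B\ge\Gamma^2/\sigma^2$ and $H\ge6B$ with $e^{2k/H}\le1+\sigma$. Cut $[0,1)$ into $H$ equal parts. Call a root \emph{near} if it is within distance $1$ of $[0,1]$. We use induction on a bound $n$ for the number of near roots, counted with multiplicity. If $n=0$, then $|q_v'/q_v|\le k$ on $[0,1]$, so $q_v$ is flat on each part and a single term $K_0$ suffices.

Let $n\ge1$. Call $q_v$ \emph{spread} if its rescaling on each part has fewer than $n$ near roots. A regular family of spread polynomials is tame by the induction hypothesis, (T1) and (T3). We may thus assume that no $q_v$ is spread. Then $q=q_v$ has exactly $n$ near roots, all within $1/H$ of one part, and their diameter $\Delta$ is at most $3/H$.

Let $z$ be the real part of a near root. The near roots are closed under conjugation, so they all lie within $\Delta$ of $z$. Use the windows $W_j$ with centre $z$ and $\ell_j=B^{-j}$. Then $[0,1)\subset W_0$ and $W_1\subset I:=[-\frac12,\frac32]$. Let $J\in\{1,2,\dots,\infty\}$ be the supremum of the $j$ with $\Delta\le\ell_j/2$.

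Divide $q$ by the monic factors of its near roots, and let $\mu$ be the modulus of the quotient at $z$. The roots of the quotient are more than $1/2$ away from $I$, so its modulus varies on $I$ by a factor of at most $5^k$. For finite $1\le j\le J$, the near roots are within $3\ell_j$ of each point of $W_j$ and at least $\ell_j/2$ from each point outside. Hence
\begin{equation}\label{eq:well}
q\le\Gamma\mu\ell_j^n\ \text{ on }W_j,\qquad
q\ge\mu\ell_j^n/\Gamma\ \text{ and }\ |q'/q|\le2k/\ell_j\ \text{ on }I\setminus W_j.
\end{equation}
Taking $j=1$ shows that $\mu$ is uniformly bounded.

Apply \eqref{eq:telescope} on $[0,1)$, with $f=q$ and $\eta_j=\sigma\mu\ell_j^n/\Gamma$. By \eqref{eq:well} and the choice of $B$, for $1\le j<J$ we have $q\le\sigma\eta_j$ on $W_{j+1}$. For $0\le j<J$ we have $\eta_{j+1}\le\sigma q$ on $I\setminus W_{j+1}$, and there $q$ varies by a factor of at most $1+\sigma$ on intervals of length $\ell_{j+1}/H$. So every piece in \eqref{eq:pieces} is flat on each of $H$ equal parts of its cell. Define the $j$th difference to be zero on the columns with $J\le j$. As an array it then has $r=O(1)$, and it is $O(2^{-j})$ by \eqref{eq:well}. The differences thus sum to a tame array. If $J=\infty$ nothing remains, because $F_j\to0$.

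It remains to treat $F_J$ for finite $J$. By regularity, $J$ takes boundedly many values on each label. After splitting the columns into finitely many classes, we may assume that $J=J_{i(v)}$ for a sequence $(J_i)$. The function $G_v(t)=F_J(\ell_Jt)$ is uniformly bounded, has period $3B$, and is a polynomial on each interval $[l,l+1)$ with $l\in\mathbb Z$. It lies in a fixed space of dimension $3B(k+1)$. Write
$$F_J(\xi)=\big(G_v(B^{J_{i(v)}}\xi)-G_v(B^{J_i}\xi)\big)+G_v(B^{J_i}\xi).$$
The bracket is tame by (T2).

For $0\le l<3B$, the polynomial $q_{v,l}(\xi)=G_v(l+\xi)$ is a positive constant or the rescaling of $q_v$ on a $J$-cell of $W_J$. For fixed $l$ these form a regular family. Their near roots come from the $n$ near roots of $q_v$, whose diameter after rescaling is $\Delta/\ell_J>1/(2B)\ge3/H$. Thus every $q_{v,l}$ is spread, and the arrays $q_{v,l}(\xi)$ are tame. Splitting the rows by $\lfloor B^{J_i}\xi\rfloor$ modulo $3B$, we conclude from (T1) and (T3) that $G_v(B^{J_i}\xi)$ is tame.
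\end{proof}

\begin{proposition}\label{prop:series}
Let $p$ be a corner expansion of $c$. There are $\delta,D_1>0$ and $\rho\in(0,1)$ such that $p=\sum_{j\ge0}S_j$ on $(0,\delta)^2$, where $r(S_j)=O(1)$, and $S_j=O(2^{-j})$ on $\{\min(x,y)>D_1\rho^j\}$.
\end{proposition}

\begin{proof}
After removing a power of $x$, assume that $p(0,\cdot)\not\equiv0$. For small $y>0$ write $p(x,y)=p_*(y)\prod_a(x-\zeta_a(y))$. By the Newton--Puiseux theorem, $|\zeta_a(y)|\asymp y^{\gamma_a}$ for some $\gamma_a$, and each $|\zeta_a-\zeta_b|$ is identically zero or comparable to a power of $y$. Choose $\delta<1$ so that these estimates hold for $y<\delta$, the roots with $\gamma_a\le0$ have modulus above $2\delta$, and $p\ge0$ on $[0,2\delta]^2$.

Fix $\beta\in[\frac12,1)$ with $e^{4k(1-\beta)}\le1+\sigma$. Put $t_i=\delta\beta^i$ and $X_i=[t_{i+1},t_i)$, and identify $x\in X_i$ with $(i,\xi)$, where $x=t_{i+1}+(t_i-t_{i+1})\xi$. Call $i$ \emph{critical} for $y$ if some root has $t_i/4\le|\zeta_a(y)|\le2t_i$. In that case
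\begin{equation}\label{eq:critical}
\gamma_a\log y=i\log\beta+O(1)\quad\text{for some }\gamma_a>0.
\end{equation}
Let $M_i(y)=|p_*(y)|\prod_a\max(t_i,|\zeta_a(y)|)$. It is uniformly bounded, since it is at most the Mahler measure of $p(\cdot,y)$. On every $X_i$ we have $p\le2^kM_i$. If $i$ is not critical, then $|x-\zeta_a|\ge\max(t_i,|\zeta_a|)/4$ on $X_i$. So $p\ge4^{-k}M_i$ there, and $p(\cdot,y)$ varies on $X_i$ by a factor of at most $1+\sigma$.

For each critical pair $v=(i,y)$, with label $i$, let $q_v$ be the rescaling of $p(\cdot,y)/M_i(y)$ on $X_i$. By \eqref{eq:critical}, a label confines $\log y$ to boundedly many unit intervals, so this family is regular. Lemma~\ref{lem:tame} gives $q_v+D\chi=\sum_jK_j$.

With $D$ now fixed, choose a large integer $Q$. Join two distinct indices if they differ by at most $Q$ or are critical for the same $y$. By \eqref{eq:critical}, this graph has bounded degree, hence a proper colouring with finitely many colours. It suffices to treat the rows of one colour. A column then has at most one critical index. The columns with none are flat on each $X_j$, and we put their restriction to $X_j$ into $S_j$.

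For the other columns let $i^*$ be the critical index, and split them according to the number $\nu\ge1$ of roots of modulus at most $2t_{i^*}$. At most $\nu-1$ roots have modulus below $t_{i^*}/4$. Comparing factors gives
$$\frac{M_i}{M_{i^*}}\ge2^{-k}\Big(\frac{t_i}{t_{i^*}}\Big)^{\nu}\quad(i<i^*),\qquad
\frac{M_i}{M_{i^*}}\ge4^{-k}\Big(\frac{t_i}{t_{i^*}}\Big)^{\nu-1}\quad(i>i^*).$$
The nonnegative product $w=M_{i^*}(t_i/t_{i^*})^{\nu-1/2}$ thus satisfies $w\le4^k\beta^{|i-i^*|/2}M_i$, and in particular it is bounded. With $v=(i^*,y)$, write
$$p=w\,(q_v(\xi)+D\chi)+T.$$
On $X_{i^*}$ we have $T=0$. On any other $X_i$ of the same colour, the first term lies between $0$ and $16^k(2^k+D)\beta^{Q/2}\inf_{X_i}p(\cdot,y)$. For large $Q$, the array $T$ is therefore flat on every $X_i$ of that colour.

We put $wK_j$ and the restriction of $T$ to $X_j$ into $S_j$. Summing over colours and classes gives $r(S_j)=O(1)$. Also, $S_j=O(2^{-j})$ unless $x\in X_j$ or $j$ is critical for $y$. By \eqref{eq:critical}, either event forces $\min(x,y)\le D_1\rho^j$ for suitable $D_1$ and $\rho$.
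\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}: upper bound in type IV]
Let $n$ be a sufficiently large constant multiple of $L$. On $[\eps^2,\delta)^2$, the array $T=p-\sum_{j\le n}S_j$ has rank $O(n)$ and is $O(2^{-n})$. Lemma~\ref{lem:absorb} gives $r(\eps+T)=O(n)$, so $r(p+\eps)=O(L)$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rates}: lower bounds]
Let $p$ be a corner expansion that witnesses the type, on a square $[0,\delta]^2$ inside the domain of $c$. With $N=N(\eps)$, write $p+\eps=\sum_{i\le N}f_i(x)g_i(y)$ a.e., with nonnegative factors. The vectors $\bm z\in\R^N$ for which $\sum z_ig_i$ is a.e.\ a polynomial of degree at most $k$ form the null space of an $N\times N$ matrix $H$. A $(k+1)\times N$ matrix $G$ maps each such vector to the coefficients of its polynomial.

An extreme ray of $\{\bm z\ge0:H\bm z=0\}$ is determined by its support, so there are at most $2^N$ of them. By Cramer's rule, each is spanned by a vector whose entries are zero or signed minors of $H$ of order less than $N$ (the empty minor being $1$). Let $\mathcal Q$ be the set of nonzero polynomials obtained by applying $G$ to these vectors. It has three properties.
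\begin{enumerate}[label=(Q\arabic*)]
\item $|\mathcal Q|\le2^N$, and its members are nonnegative on $[0,\delta]$.
\item Every section $p(x,\cdot)+\eps$ with $0\le x\le\delta$ is a nonnegative combination of members of $\mathcal Q$. This holds for almost every $x$ by construction, and for all $x$ because a finitely generated cone is closed.
\item Each coefficient of a member is the value, at the $N(N+k+1)$ entries of $H$ and $G$, of an integer polynomial of degree at most $N$ whose coefficients have absolute sum at most $N!$.
\end{enumerate}
If a face polynomial $p_w$ has weight $\omega$, put $\lambda_0=\eps^{1/(\omega+1)}$. For $\lambda_0\le\lambda\le1$ we have, coefficientwise,
\begin{equation}\label{eq:blowup}
\lambda^{-\omega}\big(p(\lambda^{w_1}x,\lambda^{w_2}y)+\eps\big)=p_w(x,y)+O(\lambda).
\end{equation}

\emph{Type IV.} By weighted homogeneity, $p_w(x_0,1)=0$ for some $w$ and $x_0>0$. The polynomial $p_w(x_0,\cdot)$ is nonzero, so $p_w(x_0,1+h)\gtrsim h^k$ for small $h>0$. Take $h=\lambda_0^{1/(2k)}$, $\lambda\in[\lambda_0,2\lambda_0]$ and $t=\lambda^{w_2}$. For small $\eps$, \eqref{eq:blowup} shows that the section $q$ at $x=\lambda^{w_1}x_0$ satisfies $q((1+h)t)>2^kq(t)$. By (Q2), so does some member of $\mathcal Q$. That member has a complex root within $ht$ of $t$, since otherwise each linear factor would at most double in modulus. This holds for all $t\in[t_0,2t_0]$, where $t_0=\lambda_0^{w_2}$, and one root serves a set of such $t$ of length at most $4ht_0$. Hence $k2^N\ge1/(4h)$, and $N\gtrsim L$.

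For the other two types, define the \emph{breakpoints} of $q=\sum_lq_ly^l\in\mathcal Q$ as the numbers $|q_l/q_{l'}|^{1/(l'-l)}$ with $l<l'$ and $q_lq_{l'}\ne0$. Suppose that $t\le\delta$, that $R_1,R_2\ge4$, and that $q$ has no breakpoint in $[t/R_1,R_2t]$. One term $|q_n|y^n$ is then the largest throughout this interval. Comparing at the endpoints gives
\begin{equation}\label{eq:dominant}
|q_l|t^l\le R_1^{l-n}|q_n|t^n\quad(l<n),\qquad |q_l|t^l\le R_2^{n-l}|q_n|t^n\quad(l>n).
\end{equation}
At $t$, the other terms have absolute sum at most $\frac23|q_n|t^n$. Thus $q_n>0$ by (Q1), and any sum of terms that includes $q_nt^n$ is at least $q_nt^n/3$. This applies in particular to $q(t)$.

\emph{Type III.} Let $p_{ab}<0$ be a coefficient of $p_w$, and put $t=\lambda^{w_2}$. If no member of $\mathcal Q$ has a breakpoint in $[t/R,Rt]$, then \eqref{eq:dominant} gives $q_bt^b\ge-3q(t)/R$ for all members. This inequality is linear in $q$, so it holds for the section at $x=\lambda^{w_1}$. By \eqref{eq:blowup},
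$$p_{ab}\ge-3p_w(1,1)/R-O(\lambda).$$
This is false for a large constant $R$ and all $\lambda$ between $\lambda_0$ and a small constant. We obtain $\gtrsim L$ disjoint intervals that each contain a breakpoint. Hence $k^22^N\gtrsim L$, and $N\gtrsim\log L$.

\emph{Type II.} Let $p_{ab}<0$ be leading, and put $E=a(b+1)+b+2$. Suppose that $t$ is small and no member of $\mathcal Q$ has a breakpoint in $[t^E,4t]$. Then all members satisfy
$$\sum_{l\le b}q_lt^l\ge-4t^{E-1}q(t).$$
Indeed, the left side is positive if $n\le b$, and otherwise we use \eqref{eq:dominant} with $R_1=t^{1-E}$. By (Q2), the inequality holds for the section at $x=t^{b+1}$. Since $p_{ab}$ is leading, the left side is then
$$p_{ab}x^at^b+O(x^{a+1})+\eps=p_{ab}t^{E-2}+O(t^{E-1})+\eps.$$
This is a contradiction if $\eps^{1/E}\le t\le t_1$, for a small constant $t_1\le1/8$. For each such $t$, some member of $\mathcal Q$ therefore has two coefficients whose ratio has modulus in $[t^{Ek},4t]$.

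Apply this along $t_{j+1}=t_j^{3Ek}$. We obtain $n\asymp\log L$ such moduli $\rho_1,\dots,\rho_n$, with $\rho_1\le1/2$ and $\rho_{j+1}\le\rho_j^2$. By induction, $\rho_j\le\frac12\prod_{i<j}\rho_i$. Any two of the $2^n$ products $\prod_{j\in S}\rho_j$ thus differ by a factor of at least $2$, so the $2^{2^n}$ subset sums of these products are distinct.

By (Q3), $\rho_j$ is the value of a quotient $P_j/Q_j$ of integer polynomials as described there. Hence the polynomials
$$\sum_{S\in\mathcal S}\prod_{j\in S}P_j\prod_{j\notin S}Q_j,$$
where $\mathcal S$ ranges over all families of subsets of $\{1,\dots,n\}$, are distinct. Each has degree at most $nN$ and integer coefficients bounded by $(2\cdot N!)^n$. Counting such polynomials gives
$$2^{2^n}\le\big(2(2\cdot N!)^n+1\big)^{(nN+1)^{N(N+k+1)}}.$$
Either $N>n$, or taking logarithms twice gives $n=O(N^2\log n)$. In both cases $N\gtrsim\sqrt{n/\log n}$.
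\end{proof}

\subsection{Total variation and countable representations}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Since $C_\eps$ is within $\eps$ of $C$, we have $n:=N^*(\eps)\le N(\eps)=O(L)$. Conversely, the absolutely continuous part of an optimal mixture has a density $S$ with $r(S)\le n$ and $\|c-S\|_1\le2\eps$. The array $T=c-S$ has rank at most $n'=n+k+1$.

Auerbach's lemma for the span of its columns in $L^1$ gives $|T(u,v)|\le e(u)h(v)$ for $u$ outside a fixed null set, where $\int e\le n'$ and $h(v)=\|T(\cdot,v)\|_1$. By Markov's inequality, $e\le n'\eps^{-1/3}$ and $h\le2\eps^{2/3}$ outside sets of measure at most $\eps^{1/3}$. Choose step functions $\psi_1,\psi_2:[0,1]\to[0,1]$ that avoid the respective exceptional sets and move each point by $O(\eps^{1/3})$. Since $c$ is Lipschitz, the array
$$c(u,v)-S(\psi_1(u),\psi_2(v))$$
is $O(n'\eps^{1/3})$ uniformly, and its rank is at most $n'$. For small $\eps$, Lemma~\ref{lem:absorb} with $w=\eps^{1/4}$ gives
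$$N(\eps^{1/4})\le n+2n'+1=3N^*(\eps)+2k+3.$$
The bounds now follow from Theorem~\ref{thm:rates}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
In Proposition~\ref{prop:series} we have $0\le S_j\le p$, so $\iint S_j=O(2^{-j}+\rho^j)$. Restrict these series to the finitely many rectangles of the localization and add them. This writes $c$ a.e.\ as a series whose $j$th term is a sum of $O(1)$ nonnegative products and has exponentially small integral. List the products in this order and normalize their factors. Let $I_1=I_2$ select each product with probability equal to its integral. This is the required representation.

Conversely, in any latent representation, conditioning on $I_1\le n$ gives a mixture of at most $n$ product distributions within total variation distance $\p(I_1>n)$ of $C$. In type IV, Corollary~\ref{cor:tv} provides $\kappa'$ such that $N^*(e^{-\kappa'n})>n$ for all large $n$. Hence $\p(I_1>n)\ge e^{-\kappa'n}$.
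\end{proof}

\end{document}
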